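\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\allowdisplaybreaks

\title{Multilevel Monte Carlo estimation of expected information gains at polynomial cost in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multilevel Monte Carlo (MLMC) estimates the expected information gain $U$ of a Bayesian experiment to a root-mean-square accuracy $\varepsilon$ at a cost of $O(\varepsilon^{-2})$. The implied constant, however, grows exponentially with $U$, and so typically with the dimension. We study when this growth can be avoided for the model $Y=g(\theta)+\epsilon\in\RR^w$ with standard Gaussian prior and noise, assuming only that $g$ is $\lambda$-Lipschitz. We construct an antithetic MLMC estimator which uses $O(w^3\varepsilon^{-2})$ evaluations of $g$, up to logarithms, and has error at most $\varepsilon+Ce^{-c/\lambda^2}U$ for $\lambda\le 1/4$. Hence $U$ can be computed at polynomial cost whenever $\lambda^2\le c/\log(2w/\varepsilon)$, although it can then be almost linear in $w$. For typical data, the same holds for computing the evidence and for sampling the posterior. Conversely, for large $\lambda$ every adaptive algorithm needs $w^{c\lambda^2/\log\lambda}$ evaluations. This locates the boundary of polynomial tractability to within essentially a logarithmic factor in $\lambda^2$. Estimators which evaluate $g$ only at prior samples need superpolynomial cost even where ours is polynomial.
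\\
\textbf{Keywords:} expected information gain, Bayesian experimental design, multilevel Monte Carlo, Markov chain Monte Carlo, tractability
\end{abstract}

\section{Introduction}
This work is motivated by Bayesian experimental design for problems with many unknowns and many measurements. Let $\theta$ be the uncertain parameter and $Y$ the data produced by a given experiment. Following Lindley \cite{L56}, the experiment is rated by its \emph{expected information gain}
\begin{align}\label{eq:eig}
U=\EE[\log p(Y\,|\,\theta)]-\EE[\log p(Y)],\qquad p(Y)=\EE_\theta[p(Y\,|\,\theta)],
\end{align}
which is the mutual information $I(\theta;Y)$. This is a nested expectation, and its inner expectation $p(Y)$ is called the evidence.

We consider the data model
\begin{align}\label{eq:model}
Y=g(\theta)+\epsilon,\qquad \theta\sim N(0,I_d),\quad \epsilon\sim N(0,I_w),
\end{align}
with $\theta$ and $\epsilon$ independent, and write $U=U(g)$. General Gaussian priors and noises reduce to \eqref{eq:model} by affine changes of variables. As in \cite{GHI20}, cost means the number of evaluations of $g$. Our only assumption is
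\[ |g(\theta)-g(\theta')|\le\lambda|\theta-\theta'|\quad\text{for all }\theta,\theta'\in\RR^d. \]
Thus $\lambda^2$ bounds the signal-to-noise ratio in each single direction, while the total information can be large. For example, $g(\theta)=\lambda\theta$ gives $U=\frac w2\log(1+\lambda^2)$.

Goda, Hironaka and Iwamoto \cite{GHI20} showed that multilevel Monte Carlo (MLMC) estimates $U$ at the same rate as an ordinary expectation. Ordinary Monte Carlo has a second virtue, namely that it works in high dimensions, and this one does not carry over: the constant in their bound is exponential in $U$. For the Lipschitz class, a bound of this kind is polynomial in $w$ only if $\lambda^2=O(w^{-1}\log w)$. We ask how far the range of polynomial cost really extends, and obtain the following answers.
\begin{enumerate}
\item It extends to $\lambda^2=c/\log(2w/\varepsilon)$. There an antithetic MLMC estimator attains accuracy $\varepsilon$ at cost $O(w^3\varepsilon^{-2})$ up to logarithms, for every $d$ and every $\lambda$-Lipschitz $g$ (Theorem~\ref{thm:main}). For typical data, the evidence and posterior samples can also be computed at polynomial cost (Theorem~\ref{thm:anneal}).
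\item It does not extend to any sequence $\lambda\to\infty$, whatever algorithm is used (Theorem~\ref{thm:adaptive}).
\item Evaluating $g$ at prior samples is not enough. At $\lambda^2=c/\log w$, every estimator based on such evaluations needs $w^{c\log w/\log\log w}$ of them (Theorem~\ref{thm:iid}).
\end{enumerate}
The range between the first two statements is not settled here. For a fixed $\lambda\le1/4$ we obtain, at polynomial cost, a relative error of order $e^{-c/\lambda^2}$ in every dimension, but not an arbitrarily small one.

Section~\ref{sec:nmc} reviews the relevant literature. Section~\ref{sec:mlmc} constructs and analyzes the estimator. Its key step is a dimension-free Poincar\'e-type inequality for the posterior, averaged over the data (Theorem~\ref{thm:key}). Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} lists open problems.

Throughout, $|\cdot|$ is the Euclidean norm of a vector or tensor, $\|\cdot\|_q=\EE[|\cdot|^q]^{1/q}$ and $\|\cdot\|=\|\cdot\|_2$. The letters $c,C$ denote positive universal constants which may change from line to line.

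\section{Nested Monte Carlo and related methods}\label{sec:nmc}
The nested Monte Carlo estimator \cite{R03} replaces $p(Y)$ in \eqref{eq:eig} by an average over prior samples and costs $O(\varepsilon^{-3})$. In \cite{GHI20} this was reduced to $O(\varepsilon^{-2})$ by an antithetic version of MLMC \cite{G08}. The variance bound there involves a moment of order greater than two of $p(Y\,|\,\theta)/p(Y)$, with $\theta$ and $Y$ independent. By Jensen's inequality, already the second moment is at least $e^U$. Ao and Li \cite{AL24} showed that nested Monte Carlo with sample reuse also needs exponentially many samples in $U$.

With importance sampling, the exponent $U$ is replaced by the mean Kullback--Leibler divergence between the posterior and the importance distribution. For Gaussian importance distributions, such as the Laplace approximation in \cite{BDELT18,GHI20}, this divergence is still proportional to the dimension when $g$ applies the same nonlinear function to each coordinate. Quasi-Monte Carlo methods such as \cite{BLT26} address the rate in $\varepsilon$. In \cite{DVZ26}, Doumbouya et al.\ gave computable upper and lower bounds on $U$, whose gap depends on the nonlinearity of $g$. On the negative side, Goldfeld et al.\ \cite{GGNP20} proved that exponentially many samples of $g(\theta)$ are needed if its law is an arbitrary distribution on a cube. That result covers neither the Lipschitz class nor adaptively chosen evaluations.

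Markov chains avoid importance weights. The observation that the data-generating parameter is an exact posterior sample underlies the annealing bounds of \cite{GGA15,B22}, and posterior chains were used for gradients of $U$ in \cite{AL24}. What is needed is a bound on the length of the chains. Hairer et al.\ \cite{HSV14} proved a spectral gap independent of $d$ for the preconditioned Crank--Nicolson (pCN) chain \cite{CRSW13}, for a fixed likelihood. Polynomial bounds for growing data use further structure, such as local convexity \cite{NW24} or the explicit form of a spin glass Hamiltonian \cite{HMRW25}, and local chains can fail even for unimodal posteriors \cite{BMNW23}. We know of no earlier polynomial bound under a Lipschitz condition alone in the range of $\lambda$ considered here.

\section{Multilevel Monte Carlo}\label{sec:mlmc}
\subsection{MLMC estimator based on posterior variances}
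We start from the identity of Guo, Shamai and Verd\'u \cite{GSV05}: for square integrable $g(\theta)$,
\begin{align}\label{eq:immse}
U=\frac12\int_0^1\EE\Big[\big|g(\theta)-\EE[g(\theta)\,|\,\sqrt t\,g(\theta)+\epsilon]\big|^2\Big]\,dt .
\end{align}
The integrand is a mean posterior variance, and we estimate it along a lazy pCN chain.

\begin{algorithm}\label{alg:chain}
Let an angle $\beta\in(0,1]$ and a length $M$ be given.
\begin{enumerate}
\item Draw $t$ uniformly from $[0,1]$, $\theta_1\sim N(0,I_d)$ and $\epsilon\sim N(0,I_w)$. Put $Y=\sqrt t\,g(\theta_1)+\epsilon$.
\item For $m=1,\ldots,M-1$, draw $\xi\sim N(0,I_d)$ and propose $\theta'=\theta_m\cos\beta+\xi\sin\beta$. Let
\[ \alpha=\min\Big\{1,\ \exp\Big(\tfrac12|Y-\sqrt t\,g(\theta_m)|^2-\tfrac12|Y-\sqrt t\,g(\theta')|^2\Big)\Big\}. \]
Set $\theta_{m+1}=\theta'$ with probability $\alpha/2$, and $\theta_{m+1}=\theta_m$ otherwise.
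\end{enumerate}
\end{algorithm}

Given $(t,Y)$, the chain is reversible for the posterior and $\theta_1$ has the posterior law. So the chain is stationary, and each $\theta_m$ is marginally $N(0,I_d)$. A step takes one evaluation of $g$ and $O(d+w)$ other operations.

On level $\ell$ we take $M=2^\ell$. Let $\bar g$ be the average of $g(\theta_1),\ldots,g(\theta_M)$ and put
\[ P_\ell=\frac1{2M}\sum_{m=1}^M|g(\theta_m)-\bar g|^2 , \]
so that $P_0=0$. For $\ell\ge1$, let superscripts $(a)$ and $(b)$ refer to the two halves of the chain. The antithetic correction is
\begin{align}\label{eq:Z}
Z_\ell=P_\ell-\frac12\big[P_{\ell-1}^{(a)}+P_{\ell-1}^{(b)}\big]=\frac18\big|\bar g^{(a)}-\bar g^{(b)}\big|^2 ,
\end{align}
and our estimator, built from independent runs, is
\[ Z_{\rm MLMC}=\sum_{\ell=1}^L\frac1{N_\ell}\sum_{i=1}^{N_\ell}Z_\ell^{(i)} . \]
Stationarity and \eqref{eq:immse} give
\begin{align}\label{eq:bias}
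B_\ell:=U-\EE[P_\ell]=\frac12\EE\Big[\big|\bar g-\EE[g(\theta_1)\,|\,t,Y]\big|^2\Big]\ge0,\qquad \EE[Z_\ell]=B_{\ell-1}-B_\ell .
\end{align}
In particular $\EE[Z_{\rm MLMC}]=U-B_L$.

\subsection{A conditional Poincar\'e inequality}
For fixed data, the log-likelihood may be neither smooth nor concave, and its Lipschitz constant may be of order $\lambda\sqrt w$. We therefore keep the data random and work on the joint Gaussian space of $(\theta,\epsilon)$. We use the Gaussian Poincar\'e inequality $\|F-\EE[F]\|\le\|\nabla F\|$ for tensor-valued functions $F(\theta)$.

Put $X=g(\theta)$. The \emph{Appell tensors} of $X$ are the symmetric tensors $A_j(x)$, polynomial in $x$, defined by
\begin{align}\label{eq:appell}
\frac{e^{\langle s,x\rangle}}{\EE[e^{\langle s,X\rangle}]}=\sum_{j\ge0}\frac{\langle s^{\otimes j},A_j(x)\rangle}{j!}
\end{align}
for $s$ near zero. Those of $\epsilon$ are the Hermite tensors $H_j$. Bounding Appell tensors by repeated use of a Poincar\'e inequality is a known device; see \cite{LL22}, and \cite{BK26} for a recent related use. We need the following form.

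\begin{lemma}\label{lem:appell}
For $i\ge1$ and every Lipschitz tensor-valued $F$,
\[ \big|\EE[F(\theta)\otimes A_i(X)]\big|\le i!\,\lambda^i\,\|\nabla F\| . \]
\end{lemma}

\begin{proof}
By \eqref{eq:appell}, $A_0=1$ and $\EE[A_i(X)]=0$ for $i\ge1$. Also $\partial_l\langle T,A_i\rangle=i\langle T_l,A_{i-1}\rangle$ for a symmetric tensor $T$ with slices $T_1,\ldots,T_w$. The Poincar\'e inequality gives
\[ \|\langle T,A_i(X)\rangle\|^2\le\lambda^2i^2\sum_l\|\langle T_l,A_{i-1}(X)\rangle\|^2 , \]
so $\|\langle T,A_i(X)\rangle\|\le i!\lambda^i|T|$ by induction. For scalar $F$, the Cauchy--Schwarz inequality now yields $|\EE[FA_i(X)]|\le i!\lambda^i\|F-\EE[F]\|\le i!\lambda^i\|\nabla F\|$. For general $F$, sum the squares over its entries.
\end{proof}

In the next theorem, $f$ and $\nabla_\theta f$ are evaluated at the pair $(\theta,Y)$ of \eqref{eq:model}, and $\nabla_\theta$ is taken with $y$ fixed.

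\begin{theorem}\label{thm:key}
Let $k\ge1$ be an integer with $16k\lambda^2\le1$. Let $f(\theta,y)$ be bounded, measurable, and continuously differentiable in $\theta$ with bounded gradient. If $\EE[f\,|\,Y]=0$, then
\[ \big\|\EE[f\,|\,\theta]\big\|\le4\|\nabla_\theta f\|+2^{-k}\|f\| . \]
\end{theorem}

\begin{proof}
We expand $f$ in the noise and show that, unless $\nabla_\theta f$ is large, its Hermite coefficients must grow geometrically up to order $k$.

Let $\gamma$ be the density of $\epsilon$, and put
\[ \Psi_j(\theta,x)=\int f(\theta,y)H_j(y-x)\gamma(y-x)\,dy,\qquad F_j(\theta)=\Psi_j(\theta,g(\theta))=\EE[fH_j(\epsilon)\,|\,\theta]. \]
Each $\Psi_j$ is $C^1$ with bounded derivatives, and $\nabla_x\Psi_j=\Psi_{j+1}$ because $H_j\gamma=(-\nabla)^j\gamma$. Bessel's inequality for Hermite polynomials states that $|\EE[h(\epsilon)H_j(\epsilon)]|^2\le j!\,\EE[h(\epsilon)^2]$. Apply it, given $\theta$, to $f$ and to the components of $\nabla_\theta f$. With
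\[ a_j=\frac{\|F_j\|}{\sqrt{j!}},\qquad b_j=\frac{\|\nabla F_j\|}{\sqrt{j!}},\qquad E=\|\nabla_\theta f\| , \]
the chain rule gives
\begin{align}\label{eq:ab}
a_j\le\|f\|,\qquad b_j\le E+\lambda\sqrt{j+1}\,a_{j+1}.
\end{align}

Next we bound the mean of $F_j$. Since $X$ and $\epsilon$ are independent, the generating functions \eqref{eq:appell} multiply. So the $j$th Appell tensor of $Y$, evaluated at $Y$, is the symmetrization of
\[ \sum_{i=0}^j\binom ji H_{j-i}(\epsilon)\otimes A_i(X). \]
This is a polynomial in $Y$, hence orthogonal to $f$. Symmetrization does not increase the norm, so Lemma~\ref{lem:appell} gives
\[ |\EE[F_j]|\le\sum_{i=1}^j\binom ji\big|\EE[F_{j-i}\otimes A_i(X)]\big|\le\sum_{i=1}^j\frac{j!}{(j-i)!}\lambda^i\|\nabla F_{j-i}\| . \]
Combine this with $\|F_j\|\le|\EE[F_j]|+\|\nabla F_j\|$ and \eqref{eq:ab}. As $\lambda\sqrt k\le1/4$, we obtain for $0\le j<k$
\[ a_j\le\sum_{i=0}^j\sqrt{\frac{j!}{(j-i)!}}\,\lambda^i\,b_{j-i}\le\sum_{i=0}^j4^{-i}\Big(E+\frac14a_{j-i+1}\Big). \]
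Let $a_*=\max_{0\le j\le k}2^{-j}a_j$. For $j<k$ it follows that
\[ 2^{-j}a_j\le\frac43E+\frac{a_*}2\sum_{i\ge0}8^{-i}=\frac43E+\frac47a_* . \]
If the maximum is attained at some $j<k$, then $a_*\le\frac{28}9E$. Otherwise $a_*\le2^{-k}\|f\|$. Since $\|\EE[f\,|\,\theta]\|=a_0\le a_*$, the theorem follows.
\end{proof}

\subsection{Bias and variance analysis}
For the rest of this section we assume $0<\lambda\le1/4$ and put
\begin{align}\label{eq:param}
k=\Big\lfloor\frac1{16\lambda^2}\Big\rfloor,\qquad D=1+w\lambda^2,\qquad \beta=\frac1{8q\sqrt D},
\end{align}
where the integer $q\ge2$ will be chosen later. The Maurey--Pisier inequality \cite{P86} states that $\|h(\theta\cos s+\xi\sin s)-h(\theta)\|_q\le\lambda s\sqrt q$ for a scalar $\lambda$-Lipschitz $h$ and independent standard Gaussian $\theta,\xi$. We apply it to each coordinate, with $s=\beta$ and $s=\pi/2$. Writing $\theta'=\theta\cos\beta+\xi\sin\beta$, we get
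\begin{align}\label{eq:moments}
\|g(\theta')-g(\theta)\|_q\le\lambda\beta\sqrt{wq},\qquad \|g-\EE[g]\|_q\le2\lambda\sqrt{wq}.
\end{align}

Let $K$ be the transition operator of the chain for $t=1$, acting on functions $F(\theta,y)$. On $L^2$ of the joint law of $(\theta,Y)$ it is self-adjoint and fixes functions of $Y$. Laziness gives $0\le K\le I$. The next lemma applies to every $t$, because $\sqrt t\,g$ is also $\lambda$-Lipschitz.

\begin{lemma}\label{lem:chain}
Let $1\le M\le2^{q/4}$. Let $\psi$ be a polynomial with nonnegative coefficients such that $\psi(1)=1$ and $(1-x)\psi(x)\le2/M$ on $[0,1]$. For $h(\theta)\in L^4$ and $u=h-\EE[h\,|\,Y]$,
\[ b(h):=\langle u,\psi(K)u\rangle\le4^{1-k}\|h\|^2+\frac{C\|h\|_4^2}{\beta^2M}. \]
\end{lemma}

\begin{proof}
Assume first that $|h|\le R$. Write $b=b(h)$ and $F=\psi(K)u$. Since $\psi(K)$ is a Markov operator, $|F|\le2R$ everywhere and $\EE[F\,|\,Y]=0$. By the spectral theorem, $\|F\|^2\le b$ and
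\begin{align}\label{eq:dirichlet}
\frac14\EE\big[\alpha\,(F(\theta',Y)-F(\theta,Y))^2\big]=\langle F,(I-K)F\rangle\le\frac{2b}M .
\end{align}

Put $\Delta=g(\theta')-g(\theta)$, so that $\alpha=\min\{1,\exp(\langle\epsilon,\Delta\rangle-|\Delta|^2/2)\}$. As $\epsilon$ is independent of $\Delta$, \eqref{eq:param} and \eqref{eq:moments} give $\|\Delta\|_q\le1/8$ and $\|\langle\epsilon,\Delta\rangle\|_q\le\sqrt q\|\Delta\|_q\le1/8$. If $|\Delta|$ and $|\langle\epsilon,\Delta\rangle|$ are both at most $1/4$, then $\alpha>1/2$. Markov's inequality thus gives $\PP(\alpha\le1/2)\le2^{1-q}$, and \eqref{eq:dirichlet} implies
\[ \sigma^2:=\EE\big[(F(\theta',Y)-F(\theta,Y))^2\big]\le\frac{16b}M+32R^22^{-q}. \]

Now smooth $F$ by setting $\tilde F(\theta,y)=\EE_\xi[F(\theta',y)]$. This function is smooth in $\theta$, with bounded gradient
\[ \nabla_\theta\tilde F(\theta,y)=\cot\beta\;\EE_\xi\big[\xi\,(F(\theta',y)-F(\theta,y))\big]. \]
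The inequalities of Jensen and Bessel give $\|\tilde F-F\|\le\sigma$ and $\|\nabla_\theta\tilde F\|\le\sigma/\beta$. The function $f=\tilde F-\EE[\tilde F\,|\,Y]$ satisfies $\|f-F\|\le\sigma$, because $\EE[F\,|\,Y]=0$. By Theorem~\ref{thm:key},
\[ \big\|\EE[F\,|\,\theta]\big\|\le\sigma+\frac{4\sigma}\beta+2^{-k}(\sqrt b+\sigma)\le2^{-k}\sqrt b+\frac{6\sigma}\beta . \]
Since $b=\langle h,F\rangle\le\|h\|\,\|\EE[F\,|\,\theta]\|$, we obtain
\[ b\le\|h\|\Big(2^{-k}+\frac{24}{\beta\sqrt M}\Big)\sqrt b+\frac{34R\|h\|}{\beta\,2^{q/2}} . \]
An inequality $b\le x\sqrt b+x'$ implies $b\le x^2+2x'$. Therefore
\begin{align}\label{eq:bounded}
b\le2\cdot4^{-k}\|h\|^2+\frac{C\|h\|^2}{\beta^2M}+\frac{CR\|h\|}{\beta\,2^{q/2}} .
\end{align}

For general $h$, let $h_R$ be its truncation to $[-R,R]$ with $R=2^{q/4}\|h\|_4$. Then $\|h-h_R\|^2\le2^{-q/2}\|h\|_4^2$. The map $h\mapsto\sqrt{b(h)}$ is a seminorm bounded by $\|h\|$, so $b(h)\le2b(h_R)+2\|h-h_R\|^2$. The claim follows from \eqref{eq:bounded} and $2^{-q/4}\le1/M$.
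\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $0<\lambda\le1/4$ and $0<\varepsilon<1$, and let $k$ and $D$ be as in \eqref{eq:param}. There are $\beta,L,N_1,\ldots,N_L$, depending only on $D$ and $\varepsilon$, such that for every $d$ and every $\lambda$-Lipschitz $g:\RR^d\to\RR^w$,
\[ \EE\big[(Z_{\rm MLMC}-U)^2\big]^{1/2}\le\varepsilon+6\cdot4^{-k}\,U , \]
and the number of evaluations of $g$ is at most
\[ CD^3\varepsilon^{-2}\log^5(2D/\varepsilon). \]
In particular, the error is at most $2\varepsilon$ if $\lambda^2\le c/\log(2w/\varepsilon)$.
\end{theorem}

\begin{proof}
We first compare $V=\|g-\EE[g]\|^2$ with $U$, by a known maximal correlation argument (cf.\ \cite{KO25}). The bounds \eqref{eq:ab} did not use $\EE[f\,|\,Y]=0$. For a bounded centered function $f(Y)$ they give $\|\EE[f\,|\,\theta]\|\le b_0\le\lambda\|f\|$. By duality, $\VV[\EE[g_i\,|\,Y]]\le\lambda^2\VV[g_i]$, and the same holds for every $t$. Hence \eqref{eq:immse} and the Poincar\'e inequality yield
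\begin{align}\label{eq:UV}
\frac{15}{32}V\le U\le\frac V2\le\frac{w\lambda^2}2 .
\end{align}

\emph{Bias.} Let $M=2^\ell$ and $\psi(x)=M^{-2}\sum_{m,m'=1}^Mx^{|m-m'|}$, for which $(1-x)\psi(x)\le(1+x)/M$. By \eqref{eq:bias} and stationarity, $B_\ell$ is the average over $t$ of $\frac12\sum_ib(g_i-\EE[g_i])$. Put $\delta=4^{-k}U$. Lemma~\ref{lem:chain}, the bound $\|g_i-\EE[g_i]\|_4\le4\lambda$ and \eqref{eq:UV} give, for a universal $C_1\ge1$,
\begin{align}\label{eq:biasbound}
B_\ell\le5\delta+C_1q^2D^22^{-\ell}\qquad(0\le\ell\le q/4).
\end{align}
Let $L$ be the smallest positive integer with $C_1(4L)^2D^22^{-L}\le\varepsilon/2$, and take $q=4L$. Then $B_L\le5\delta+\varepsilon/2$. By minimality, $q\le C\log(2D/\varepsilon)$ and $2^L\le Cq^2D^2/\varepsilon$.

\emph{Variance.} Put $\Lambda=8qD$. By \eqref{eq:Z} and \eqref{eq:moments}, $\|Z_\ell\|_q\le\frac12\|g-\EE[g]\|_{2q}^2\le\Lambda/2$. Since $Z_\ell\ge0$, splitting at $\Lambda$ gives
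\[ \VV[Z_\ell]\le\Lambda\EE[Z_\ell]+\Lambda^{2-q}\EE[Z_\ell^q]\le\Lambda B_{\ell-1}+\Lambda^22^{-q}\le CqD\big(\delta+q^2D^22^{-\ell}\big), \]
where the last step uses \eqref{eq:biasbound}. Choose $N_\ell=\lceil C_2q^4D^32^{-\ell}\varepsilon^{-2}\rceil$. For a sufficiently large universal $C_2$,
\[ \sum_{\ell=1}^L\frac{\VV[Z_\ell]}{N_\ell}\le\frac{C\varepsilon^2}{C_2}\Big(1+\frac{2^L\delta}{q^3D^2}\Big)\le\frac C{C_2}(\varepsilon^2+\varepsilon\delta)\le\Big(\frac\varepsilon2+\delta\Big)^2 . \]
Adding the bias proves the error bound. The cost is $\sum_\ell N_\ell2^\ell\le C_2q^5D^3\varepsilon^{-2}+2^{L+1}$. The last assertion follows from \eqref{eq:UV}.
\end{proof}

\begin{remark}
At fixed accuracy the theorem allows $\lambda^2=c/\log w$, so that $U$ can be of order $w/\log w$. The factor $e^U$ of Section~\ref{sec:nmc} is then replaced by $w^3\log^2w$.
\end{remark}

\begin{remark}
Only the nonlinear measurements need to be weak. Suppose $g(\theta)=(A\theta,r(\theta))$ with a known matrix $A$ of arbitrary norm. Given the linear data, $\theta$ is Gaussian with some mean $\hat\theta$ and covariance $\Sigma=(I+A^\top A)^{-1}$. The chain rule for mutual information gives
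\[ U(g)=\tfrac12\log\det(I+A^\top A)+\EE\big[U(r(\hat\theta+\Sigma^{1/2}\,\cdot\,))\big]. \]
Draw $\hat\theta$ afresh in each run of Algorithm~\ref{alg:chain}. The bounds on $B_\ell$ and $\EE[Z_\ell^2]$ hold given $\hat\theta$ and can be averaged. So Theorem~\ref{thm:main} applies, with $\lambda$ the Lipschitz constant of $r(\Sigma^{1/2}\,\cdot\,)$.
\end{remark}

\subsection{Incorporating annealing}
Algorithm~\ref{alg:chain} starts at the parameter which generated the data. Lemma~\ref{lem:chain} also lets us solve the inner problem in \eqref{eq:eig} when only $Y$ is given. That weak Poincar\'e inequalities can suffice for annealing was shown in \cite{HMRW25}. Here we only need the relaxation of the functions $g_i$ and $|g|^2$.

Draw $\epsilon'\sim N(0,I_w)$ independently of $Y$. For $s\in[0,\pi/2]$ put
\[ Y_s=Y\sin s+\epsilon'\cos s,\qquad R_s(\theta)=Y_s-g(\theta)\sin s,\qquad p_s(\theta)\propto p(\theta)e^{-|R_s(\theta)|^2/2}. \]
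Then $Y_s$ is distributed as the data for the map $g\sin s$, and $p_s$ is the corresponding posterior. In particular $p_0$ is the prior and $p_{\pi/2}=p(\cdot\,|\,Y)$.

\begin{algorithm}\label{alg:anneal}
Let $\kappa=\pi/(2n)$. Start from a prior sample. For $i=1,\ldots,n$ in turn, apply $M$ lazy pCN steps with target $p_{i\kappa}$.
\end{algorithm}

\begin{theorem}\label{thm:anneal}
Let $0<\varepsilon<1$ and $\lambda^2\le c/\log(2w/\varepsilon)$, and let $Y$ follow \eqref{eq:model}.
\begin{enumerate}
\item With at most $Cw^5\varepsilon^{-3}\log^2(2w/\varepsilon)$ evaluations of $g$, Algorithm~\ref{alg:anneal} returns a point whose law given $Y$ has expected total variation distance at most $\varepsilon$ from $p(\cdot\,|\,Y)$.
\item With at most $(2w/\varepsilon)^C$ evaluations, one can compute a number which is within $\varepsilon$ of $\log p(Y)$ with probability at least $1-\varepsilon$.
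\end{enumerate}
\end{theorem}

\begin{proof}
Shifting $g$ and $Y$ by the same vector does not change $R_s$, so we may assume $\EE[g]=0$. Dots denote derivatives in $s$, and $p_s[\cdot]$ denotes the mean under $p_s$. Put $W_s=-\langle R_s,\dot R_s\rangle$ and $\bar W_s=W_s-p_s[W_s]$. Then $\dot W_s=|R_s|^2-|\dot R_s|^2$ and
\[ \dot p_s=\bar W_s\,p_s,\qquad \ddot p_s=\big(\bar W_s^2-p_s[\bar W_s^2]+\dot W_s-p_s[\dot W_s]\big)p_s . \]
Both $|R_s|$ and $|\dot R_s|$ are at most $|Y|+|\epsilon'|+|g|$, and a draw from $p_s$ is marginally $N(0,I_d)$. So \eqref{eq:moments} gives
\begin{align}\label{eq:second}
\EE\,p_s\big[W_s^2+|\dot W_s|\big]\le Cw^2,\qquad \EE\int|\ddot p_s|\,d\theta\le Cw^2 .
\end{align}

Up to a term independent of $\theta$, we have $W_s=\langle v_s,g\rangle-|g|^2\sin s\cos s$, where $v_s=Y_s\cos s+\dot Y_s\sin s$ satisfies $\|v_s\|\le C\sqrt w$. Let $K_s$ be the transition operator with target $p_s$. Apply Lemma~\ref{lem:chain} with $\psi(x)=x^{2M}$ to each $g_i$ and to $|g|^2$. The Cauchy--Schwarz inequality then gives, for $M\le2^{q/4}$,
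\begin{align}\label{eq:relax}
\EE\,p_s\big[|K_s^M\bar W_s|\big]\le Cw\Big(2^{-k}+\frac1{\beta\sqrt M}\Big).
\end{align}

Let $\mu_i$ be the law after stage $i$, given $(Y,\epsilon')$, and let $s=i\kappa$. Markov kernels contract the $L^1$ distance, so
\[ \int|\mu_i-p_s|\le\int|\mu_{i-1}-p_{s-\kappa}|+\int\big|(p_{s-\kappa}-p_s)K_s^M\big| . \]
Expand $p_{s-\kappa}-p_s$ to first order. By reversibility, $(\bar W_sp_s)K_s^M=(K_s^M\bar W_s)p_s$. The remainder is controlled by \eqref{eq:second}. Summing over the stages and using \eqref{eq:relax}, we get for every $i\le n$
\[ \EE\int|\mu_i-p_{i\kappa}|\le C\Big(w2^{-k}+\frac w{\beta\sqrt M}+\frac{w^2}n\Big). \]
Take $n=\lceil C_3w^2/\varepsilon\rceil$ and $M=\lceil C_3q^2Dw^2/\varepsilon^2\rceil$, with $q\ge2$ the smallest integer for which $M\le2^{q/4}$. Then $q\le C\log(2w/\varepsilon)$. For $C_3$ large and $c$ small, the right-hand side is at most $\varepsilon$. This proves the first claim.

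For the second we use path sampling \cite{GM98}:
\[ \log p(Y)=\log\gamma(\epsilon')+\int_0^{\pi/2}p_s[W_s]\,ds . \]
Let $m=\lceil C_4w^2\varepsilon^{-3}\rceil$. Make $m$ runs of Algorithm~\ref{alg:anneal} at accuracy $\varepsilon/(3m)$, with the same $\epsilon'$ and otherwise independent. Stop each at a uniformly random stage $i$, and replace the integral by $\pi/2$ times the average of the resulting values of $W_{i\kappa}$.

There are three errors. The stopped points can be coupled with exact samples, except with probability $\varepsilon/3$. For exact samples, \eqref{eq:second} bounds the mean square deviation from the Riemann sum by $Cw^2/m$. Finally, the derivative of $p_s[W_s]$ is $p_s[\bar W_s^2+\dot W_s]$, so the Riemann sum has mean error at most $Cw^2/n\le C\varepsilon/m$. For $C_4$ large, each of the last two errors exceeds $\varepsilon/2$ with probability at most $\varepsilon/3$. The higher accuracy required of the runs only changes the constant $c$.
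\end{proof}

\section{Lower bounds}\label{sec:lower}
Call a randomized algorithm \emph{accurate} if its root-mean-square error for $U(g)$ is at most $1/100$ for every $\lambda$-Lipschitz $g:\RR^w\to\RR^w$. Only evaluations of $g$ are counted, and all other computation is free.

Both lower bounds use the following test. Suppose two random maps are each $\lambda$-Lipschitz on an event of probability at least $0.99$. Suppose that on these events their gains are at most $u-0.04$ and at least $u+0.04$, respectively, for a fixed number $u$. By Chebyshev's inequality, comparing the output of an accurate algorithm with $u$ identifies each map with error probability at most $0.01+1/16$. So the laws of the two outputs have total variation distance greater than $0.8$.

\subsection{Preliminaries}
From \eqref{eq:immse}, whose integrand is nonincreasing, we have $U(g)\le\frac12\|g-\EE[g]\|^2$ and $U(\sqrt s\,g)\ge sU(g)$ for $s\in[0,1]$. Moreover, $\frac12\|g\|^2-U(g)$ is the Kullback--Leibler divergence of the law of $Y$ from $N(0,I_w)$. Bounding it by the R\'enyi divergence of order two gives
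\begin{align}\label{eq:chi}
U(g)\ge\frac12\|g\|^2-\log\EE\big[e^{\langle g(\theta),g(\tilde\theta)\rangle}\big],
\end{align}
with $\theta,\tilde\theta$ independent. The case $\zeta=0$ of the next lemma is known \cite{AiL25}.

\begin{lemma}\label{lem:compare}
Let $g_0,g_1$ be square integrable. If $|g_1(\theta)-g_1(\theta')|^2\le|g_0(\theta)-g_0(\theta')|^2+\zeta$ for all $\theta,\theta'$, then $U(g_1)\le U(g_0)+\zeta/4$. In particular, $U(g)\le\frac d2\log(1+\lambda^2)$ for $\lambda$-Lipschitz $g$ on $\RR^d$.
\end{lemma}

\begin{proof}
Let $Y_s$ be the data for $g_s=(\sqrt{1-s}\,g_0,\sqrt s\,g_1)$, and let $\theta,\theta'$ be independent draws from the posterior given $Y_s$. By the matrix form of \eqref{eq:immse} in \cite{PV06}, the derivative of the gain in the signal-to-noise ratio of a block is half the mean posterior variance of that block. Hence
\[ \frac d{ds}U(g_s)=\frac14\EE\big[|g_1(\theta)-g_1(\theta')|^2-|g_0(\theta)-g_0(\theta')|^2\big]\le\frac\zeta4 . \]
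For the last claim, compare $g$ with $\lambda\theta$.
\end{proof}

Put $r=\lfloor w^{1/8}\rfloor$. An \emph{elementary tensor} is a tensor product of vectors in $\RR^{2r}$.

\begin{lemma}\label{lem:projection}
Let $0<\zeta\le1$ and $w'\ge C\zeta^{-2}rm\log(2m)$. Let $G$ be a $w'\times(2r)^m$ matrix with independent $N(0,1/w')$ entries. With probability at least $0.99$, every sum $z=\sum_jz_j$ of elementary tensors of order $m$ satisfies
\[ \big||Gz|^2-|z|^2\big|\le\zeta\Big(\sum_j|z_j|\Big)^2 . \]
We call such a matrix \emph{good}.
\end{lemma}

\begin{proof}
For elementary $z,z'$, the expression $\langle Gz,Gz'\rangle-\langle z,z'\rangle$ is multilinear in their $2m$ factors. Its supremum in absolute value over unit factors is at most twice the maximum over a $1/(4m)$-net of the sphere. Such a net can be chosen with at most $(1+8m)^{2r}$ points. For fixed unit $z,z'$, Bernstein's inequality bounds the probability of exceeding $\zeta/2$ by $2e^{-cw'\zeta^2}$. Take a union bound over the $(1+8m)^{4rm}$ choices and expand the square.
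\end{proof}

\begin{lemma}\label{lem:tv}
Under $\PP_0$, let $\Xi$ be a $w'\times n$ standard Gaussian matrix, and let $\Sigma$ be a random symmetric $n\times n$ matrix, possibly dependent on $\Xi$. Suppose that on the event $\|\Sigma-I\|_\op\le1/2$ a probability measure $\PP$ has density
\[ \mathcal L=(\det\Sigma)^{-w'/2}\exp\big(-\tfrac12\tr\Xi(\Sigma^{-1}-I)\Xi^\top\big) \]
with respect to $\PP_0$. If $\EE_0\|\Sigma-I\|_\op\le c/(w'n)$, then $\PP$ and $\PP_0$ have total variation distance at most $0.02$.
\end{lemma}

\begin{proof}
On that event, $\log\mathcal L\ge-\|\Sigma-I\|_\op(w'n/2+|\Xi|^2)$. By Markov's inequality, with $\PP_0$-probability at least $0.99$ we have both $|\Xi|^2\le200w'n$ and $\|\Sigma-I\|_\op\le200c/(w'n)$. For small $c$ this gives $\mathcal L\ge0.99$.
\end{proof}

We build the hard instances on tori. Let $\TT=\RR/2\pi\mathbb Z$. Applying $2\pi$ times the standard normal distribution function to each coordinate maps $\theta$ to uniform angles, with Lipschitz constant $\sqrt{2\pi}$. We use the first $2rm$ coordinates of $\theta$ to produce a uniform point $(x,y)\in\TT^{rm}\times\TT^{rm}$.

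For a vector of angles put $e(x)=(\cos x_i,\sin x_i)_i$. Split $x$ into blocks $x^1,\ldots,x^m\in\TT^r$ and define
\[ \phi(x)=\bigotimes_{j=1}^mr^{-1/2}e(x^j)\in\RR^N,\qquad N=(2r)^m\ge w^{m/8}. \]
Then $|\phi|=1$ and $\EE[\phi\phi^\top]=I/N$. The derivative of $\phi$ in a direction $v$ is a sum of $m$ mutually orthogonal elementary tensors, of norms $|v^j|/\sqrt r$. Hence, if $G$ is good with $\zeta\le1/m$,
\begin{align}\label{eq:lip}
\phi\text{ and }G\phi\text{ are }\sqrt{2/r}\text{-Lipschitz on the torus.}
\end{align}
The same holds for $\Phi(x,y)=\phi(x)\otimes\phi(y)$, with $2m$ in place of $m$.

\subsection{Adaptive evaluations}
As in Simon's problem \cite{S97}, we hide a two-to-one symmetry. Breaking it slightly raises the gain by a constant, but the evaluations do not reveal the symmetry.

\begin{theorem}\label{thm:adaptive}
Let $\lambda\ge C$ and $w\ge\lambda^{16}$. Every accurate algorithm which evaluates $g$ at no more than $n$ adaptively chosen points has
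\[ n\ge w^{c\lambda^2/\log\lambda}. \]
\end{theorem}

\begin{proof}
Put
\[ m=\Big\lfloor\frac{\lambda^2}{1280\log(1+\lambda^2)}\Big\rfloor,\qquad\tau^2=\frac{\lambda^2r}{32},\qquad\zeta=\frac1{200\tau^2}. \]
Then $2rm\le w$ and $\zeta\le1/(2m)$. Also $\zeta^{-2}rm\log(4m)\le C\lambda^7r^3\le Cw^{13/16}$. So Lemma~\ref{lem:projection} applies to tensors of order $2m$ with $w'=w$.

\emph{The maps.} Define a random isometry $T$ of $\TT^{rm}$ as follows. Shift each block cyclically by a uniform amount, and then send each angle $x_i$ to $\pm x_i+u_i$, with a uniform sign and a uniform $u_i\in\TT$. All choices are independent. Then $\phi(Tx)=\rho\,\phi(x)$ for an orthogonal matrix $\rho$, and
\begin{align}\label{eq:schur}
\EE[\rho Q\rho^\top]=\frac{\tr Q}N\,I\quad\text{for every }N\times N\text{ matrix }Q.
\end{align}
Indeed, within one block the random elements of $O(2)$ remove the off-diagonal $2\times2$ submatrices and make the diagonal ones scalar, and the shift equalizes these. The general case follows by taking tensor products.

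The map $\iota(x,y)=(Ty,T^{-1}x)$ is an isometric involution. We have $\Phi\circ\iota=S\Phi$, where $S(a\otimes b)=\rho b\otimes\rho^\top a$ is a symmetric orthogonal matrix. Put $\Phi^\pm=(\Phi\pm S\Phi)/\sqrt2$. For $s\in\{0,\tau^{-2}\}$ define
\[ \hat g_s=\tau\big(\sqrt{1-s}\,\Phi^++\sqrt s\,\Phi^-\big)=\tau\,\Gamma_s^{1/2}\Phi,\qquad\Gamma_s=I+(1-2s)S , \]
and let $g_s=G\hat g_s$, with $G$ independent of $T$.

We can write $\hat g_s=\tau(c_1\Phi+c_2\,\Phi\circ\iota)$ with $|c_1|+|c_2|\le\sqrt2$. Suppose $G$ is good. By \eqref{eq:lip}, both $\hat g_s$ and $g_s$ have Lipschitz constant at most $\tau\sqrt{8\pi/r}\le\lambda$ in $\theta$. Lemmas~\ref{lem:compare} and~\ref{lem:projection} give
\[ |U(g_s)-U(\hat g_s)|\le2\tau^2\zeta=0.01 . \]
The number $U(\hat g_s)$ does not depend on $T$, as one sees by substituting $Ty$ for $y$ and applying $I\otimes\rho$ to the output.

\emph{The gains differ.} Let $s=\tau^{-2}$ and $z=(x,y)$. Split the data for $\hat g_s$ into its components $Y^\pm$ in the two eigenspaces of $S$. By Lemma~\ref{lem:compare},
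\[ I(z;Y^+)=U(\sqrt{1-s}\,\hat g_0)\ge(1-s)U(\hat g_0)\ge U(\hat g_0)-s\,rm\log(1+\lambda^2)\ge U(\hat g_0)-\frac1{40}. \]
The law of $Y^+$ depends on $z$ only through the orbit $O=\{z,\iota z\}$, so $I(z;Y^-\,|\,Y^+)\ge I(z;Y^-\,|\,O)$. Given $O$, the vector $Y^-$ is $\pm\Phi^-$ plus standard noise, with a uniform sign. Moreover,
\[ |\Phi^-|^2=1-\langle\phi(x),\rho\,\phi(y)\rangle^2\ge\frac12 \]
with probability at least $1-2/N\ge0.98$. By \eqref{eq:chi} and monotonicity in the signal strength,
\[ I(z;Y^-\,|\,O)\ge0.98\Big(\frac14-\log\cosh\frac12\Big)>\frac18 . \]
Thus $U(\hat g_s)\ge U(\hat g_0)+0.1$, and the test applies to $g_0$ and $g_s$.

\emph{The evaluations are alike.} We have $g_s=\tau w^{-1/2}\mathsf B\Phi$, where, given $T$, the rows of $\mathsf B$ are independent $N(0,\Gamma_s)$. Let $\PP_0$ be the law obtained by replacing $\Gamma_s$ with $I$.

Let $(x_i,y_i)$ be the queried points. Assume $n\le N$, since otherwise we are done. We may also assume that the vectors $\Phi(x_i,y_i)$ are linearly independent, since the answer to a dependent query is already determined. Let $v_1,\ldots,v_n$ be their Gram--Schmidt orthonormalization. The output of the algorithm is a function of its random seed and of $\Xi=(\mathsf Bv_1,\ldots,\mathsf Bv_n)$.

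Each $v_i$ is determined by the seed and the earlier columns of $\Xi$. So the conditional law of each column is the same as for fixed vectors. Under $\PP_0$, therefore, $\Xi$ is standard Gaussian and the queries are independent of $T$. Under $g_s$, the density with respect to $\PP_0$ has the form in Lemma~\ref{lem:tv}, with $\Sigma_{ij}=\langle v_i,\Gamma_sv_j\rangle$.

Let $\Pi_1$ and $\Pi_2$ be the projections onto the spans of the $\phi(x_i)$ and of the $\phi(y_i)$. Every $v_i$ lies in the range of $\Pi_1\otimes\Pi_2$. Hence
\[ \|\Sigma-I\|_\op\le\|(\Pi_1\otimes\Pi_2)S(\Pi_1\otimes\Pi_2)\|_\op=\|\Pi_1\rho\Pi_2\|_\op^2\le\tr(\Pi_1\rho\Pi_2\rho^\top). \]
By \eqref{eq:schur}, the $\PP_0$-mean of the right-hand side is at most $n^2/N$. If $n^3\le cN/w$, Lemma~\ref{lem:tv} shows that the outputs for the two maps have total variation distance at most $0.04$, which contradicts the test. So $n^3>cw^{m/8-1}$, and the theorem follows for large $\lambda$.
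\end{proof}

\begin{remark}
Every partial derivative of $\Phi$ with respect to $\theta$ also has the form $a\otimes b$. An evaluation of $g$ with its Jacobian and Hessian thus amounts to at most $3w^2$ queries of the kind used in the proof. So the theorem also covers methods based on the Laplace approximation.
\end{remark}

\subsection{Evaluations at prior samples}
The following bound covers nested Monte Carlo and the MLMC estimator of \cite{GHI20} without importance sampling, with or without sample reuse. It also covers every estimator trained only on independent simulated pairs $(\theta,Y)$.

\begin{theorem}\label{thm:iid}
Let $0<\lambda\le1$ and $w\ge(2/\lambda)^C$. Every accurate algorithm which sees only $(\theta_i,g(\theta_i))$ for $n$ independent prior samples $\theta_i$ has
\[ n\ge w^{c\log w/\log(2/\lambda)} . \]
\end{theorem}

\begin{proof}
Put $\tau=\lambda/5$, $m=\lfloor\log r/(4\log(3/\tau^2))\rfloor$, $\zeta=1/(rm)$ and $w'=w-2rm$. By the assumption on $w$, both $m$ and $r$ exceed any prescribed constant, and Lemma~\ref{lem:projection} applies. Define
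\[ g_0=\big(\tau e(x),\ \tau\sqrt r\,G\phi(x)\big),\qquad g_1=\big(\tau e(x),\ \tau\sqrt r\,G\phi(y)\big), \]
and let $\hat g_0,\hat g_1$ be the same maps without $G$. If $G$ is good, then $g_0$ and $g_1$ have Lipschitz constant at most $\tau\sqrt{6\pi}\le\lambda$ by \eqref{eq:lip}. Also $|U(g_i)-U(\hat g_i)|\le1$ by Lemma~\ref{lem:compare}.

Let $Y^1,Y^2$ be the two parts of the data for $\hat g_0$. Then
\[ U(\hat g_1)-U(\hat g_0)=U(\tau\sqrt r\,\phi)-I(x;Y^2\,|\,Y^1). \]
For a single angle put $\varrho=\|\EE[e(x_1)\,|\,Y^1]\|^2$. Comparison with the best linear predictor gives $\varrho\ge\tau^2/(2+\tau^2)\ge\tau^2/3$. The blocks are independent, so $\|\EE[\phi(x)\,|\,Y^1]\|^2=\varrho^m$ and
\[ I(x;Y^2\,|\,Y^1)\le\tfrac12\tau^2r(1-\varrho^m). \]

For independent $x,\tilde x$ we have $\langle\phi(x),\phi(\tilde x)\rangle=Q_1\cdots Q_m$, where the $Q_j\in[-1,1]$ are independent and $\EE[e^{vQ_j}]\le e^{v^2/(2r)}$ by Hoeffding's lemma. Hence
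\[ \EE\big[e^{\tau^2rQ_1\cdots Q_m}\big]\le\EE\big[e^{\tau^4rQ_2^2/2}\big]\le(1-\tau^4)^{-1/2}\le2 . \]
Now \eqref{eq:chi} and the choice of $m$ give
\[ U(\hat g_1)-U(\hat g_0)\ge\tfrac12\tau^2r\varrho^m-1\ge\tfrac12\sqrt r-1\ge3 . \]
So the test applies to $g_0$ and $g_1$.

Given the sample points, the rows of $\Xi=\sqrt{w'}\,(G\phi(x_1),\ldots,G\phi(x_n))$ are independent $N(0,\Sigma)$, where $\Sigma$ is the Gram matrix of the $\phi(x_i)$. Its diagonal entries are $1$, and its other entries have mean square $1/N$. Thus $\EE\|\Sigma-I\|_\op\le n/\sqrt N$. The same is true with $y_i$ in place of $x_i$. If $n^2\le c\sqrt N/w$, Lemma~\ref{lem:tv} puts the laws of both samples within $0.02$ of a common law, which contradicts the test. So $n^2>cw^{m/16-1}$, and the claim follows.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have shown that the expected information gain of any Lipschitz model with Gaussian prior and noise can be estimated at a cost polynomial in the dimension and nearly quadratic in $1/\varepsilon$, provided the signal-to-noise ratio in each direction is at most $c/\log(2w/\varepsilon)$. A large information gain is therefore not in itself an obstacle to computation. A large signal-to-noise ratio is an obstacle for every algorithm.

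The following questions remain open:
\begin{itemize}
\item \emph{Fixed $\lambda$.} We do not know whether the term $4^{-k}U$ in Theorem~\ref{thm:main} can be removed at polynomial cost. The logarithm enters through the condition $16k\lambda^2\le1$ of Theorem~\ref{thm:key}.
\item \emph{Strong but nearly linear measurements.} It would be useful to treat $g(\theta)=A\theta+r(\theta)$ when $r$ is small only relative to $A$ and acts on the same components of the data.
\item \emph{Practical performance.} We have not optimized the constants or the power of $w$, and we have not tested the estimator numerically. Gradient-based proposals may allow longer steps.
\end{itemize}

\end{document}
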